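# Multi-Pass Negative Sampling for Conditional Models: The Best Statistical Efficiency with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Collins (2018) proved that noise contrastive estimation of a conditional model approaches Fisher efficiency as the number $K$ of negatives per example grows. They draw the negatives once, whereas training usually makes $R$ passes and redraws them each time. We determine how much this can help.

We study regular, well-specified finite models whose probabilities are at most $M$ times the noise probabilities, as the sample size $n$ tends to infinity. We allow every algorithm that sees only the scores of the sampled labels and carries $o(n)$ bits between passes. The best worst-case efficiency is $\tanh^2(D\tau_M)+o(1)$ as $R\to\infty$, uniformly in $K$ and $M$. Here $\tau_M=2\operatorname{artanh}(M^{-1/2})$, and $D$ is explicit: it is asymptotic to $\sqrt{K\log R}$ when $\log R=o(K)$, and equals $K$ when $R\ge4^K$.

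For all $R$, $M\ge2$ and $\epsilon\le1/2$, we also find the number of negatives needed for efficiency $1-\epsilon$, up to a universal constant. Efficiency $1/2$ takes order $M/(1+\log R)+\sqrt M$ negatives, although $\lceil M/R\rceil$ suffice for self-normalized models.

## 1 Introduction

Our subject is the estimation of $\theta$ in the model

$$p(y|x;\theta)=\frac{\exp s(x,y;\theta)}{Z(x;\theta)},\qquad Z(x;\theta)=\sum_{y\in\mathcal Y}\exp s(x,y;\theta),$$

when the sum over $\mathcal Y$ is too expensive to compute. Noise contrastive estimation (NCE) compares each observed label with $K$ negatives drawn from a noise distribution $p_N$.

Ma and Collins (2018) analyzed two versions of NCE. The binary version is consistent if the model is *self-normalized*, meaning that $Z$ does not depend on $x$. The ranking version needs no such condition, and its asymptotic covariance is within $O(K^{-1/2})$ of that of maximum likelihood.

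Redrawing the negatives in each of $R$ passes ought to improve these guarantees. For the binary objective it does so fully. That objective is a sum over individual negatives, so $R$ passes can do the work of $KR$ negatives. The ranking objective cancels $Z(x;\theta)$ by comparing labels that are present at the same time, and it does not split in this way.

We ask what the best possible method gains from extra passes if, like both versions of NCE, it keeps no record for each training example. Suppose that $p(y|x;\theta)\le Mp_N(y)$. For regular finite models, and algorithms that see only sampled scores and carry $o(n)$ bits between passes, we prove the following.

- We identify the best worst-case efficiency up to an error that vanishes as $R\to\infty$, uniformly in $K$ and $M$. If also $M\to\infty$ and $\log R=o(K)$, it is
$$\tanh^2\Big(2\sqrt{K\log R\,/\,M}\Big)+o(1).$$

- For fixed $K$ and $M$, its limit as $R\to\infty$ is exactly $\tanh^2(K\tau_M)$, where $\tau_M=2\operatorname{artanh}(M^{-1/2})$. The gap to Fisher efficiency can therefore be made exponentially small in $K$, but passes alone cannot close it.

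- For $M\ge2$, $\epsilon\le1/2$ and every $R$, the number of negatives needed for efficiency $1-\epsilon$ is, within universal constant factors,
$$\frac{M}{R\epsilon}+\frac{M\log^2(1/\epsilon)}{\log(R/\epsilon)}+\sqrt M\log(1/\epsilon).$$

- The positive results come from an explicit estimator that carries $O(d^2\log n)$ bits, where $d$ is the number of parameters. The impossibility results already hold for log-linear models with one parameter.

## 2 Basic Assumptions

A *model* consists of the following.

- Finite sets $\mathcal X,\mathcal Y$, with strictly positive distributions $p_X$ and $p_N$.
- A compact set $\Theta\subset\mathbb R^d$, and a scoring function $s$ that is twice continuously differentiable in $\theta$. We put $\bar s(x,y;\theta)=s(x,y;\theta)-\log p_N(y)$.

The examples $(x^{(i)},y^{(i)})$, $i\le n$, are independent draws from $p_X(x)p(y|x;\theta)$, with $\theta$ interior to $\Theta$. Write $\dot\ell=\nabla_\theta\log p(y|x;\theta)$ and $\mathcal I_\theta=\mathbb E[\dot\ell\dot\ell^\top]$. Logarithms are natural.

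**Assumption 2.1 (Regularity).** Distinct parameters give distinct conditional distributions, and $\mathcal I_\theta$ is nonsingular at every interior $\theta$.

**Assumption 2.2 (Mismatch).** For a known $M>1$, we have $p(y|x;\theta)\le Mp_N(y)$ for all $x,y,\theta$.

A *$(K,R)$-algorithm* makes $R$ passes under these rules.

- In each pass, $K$ new negatives are drawn independently from $p_N$ for every example.
- For each $i$, the algorithm is shown the functions $\theta\mapsto\bar s(x^{(i)},y;\theta)$ for the true label and the $K$ current negatives. It is told which is the true label.
- Time and memory within a pass are unlimited, and all passes share a random seed.
- At most $S_n=o(n)$ bits are carried from one pass to the next.

This includes stochastic gradient methods for any loss computed from the $K+1$ scores, if the optimizer keeps a fixed number of quantities to $O(\log n)$ bits each. The names of inputs and labels are hidden in order to model inputs that do not recur. With visible names and fixed $\mathcal X$, an algorithm could simply tabulate $Z$.

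An algorithm has *efficiency at least $e$* on a model if

$$\limsup_{n\to\infty}\ \mathbb E_{\theta_n}\min\big\{C,\ n\,(v^\top(\hat\theta-\theta_n))^2\big\}\ \le\ \frac{v^\top\mathcal I_\theta^{-1}v}{e},\qquad \theta_n=\theta+\frac h{\sqrt n},$$

for all interior $\theta$, all $h,v\in\mathbb R^d$ and all $C<\infty$. Informally, it does as well as maximum likelihood on $en$ examples.

Let $e^*(K,R,M)$ be the supremum of those $e$ for which, given any $\Theta$, a single $(K,R)$-algorithm has efficiency at least $e$ on all models satisfying Assumptions 2.1 and 2.2. The limit in $n$ is always taken first.

## 3 An Estimation Algorithm

Figure 1 gives the estimator. The negatives finish a race at random times, and the true label sets a deadline. Each negative that meets the deadline is compared with the true label, with a weight determined by its finishing position. The weights may have either sign.

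> **Inputs:** Real coefficients $c=(c_0,\dots,c_K)$ with $c_0=1$.
>
> **Definitions:** For an input $x$, true label $y_0$ and negatives $y_1,\dots,y_K$, take independent uniform variables $U_k$ on $(0,1)$ and set
> $$t_0=e^{-\bar s(x,y_0;\theta)},\qquad t_k=U_k\,e^{-\bar s(x,y_k;\theta)}.$$
> Sort the negatives so that $t_{(1)}<\dots<t_{(K)}$, and define
> $$\psi_\theta=\mathbb E_U\sum_{j=1}^K(c_{j-1}-c_j)\,\mathbf 1\{t_{(j)}<t_0\}\big(\nabla s(x,y_0;\theta)-\nabla s(x,y_{(j)};\theta)\big).$$
>
> **Algorithm:**
> 1. In the first pass, compute the ranking NCE estimate $\tilde\theta$.
> 2. Over all examples and all $R$ passes, accumulate the average $\hat\psi$ of $\psi_{\tilde\theta}$ and the average $\hat\Gamma$ of $\psi_{\tilde\theta}\nabla s(x,y_0;\tilde\theta)^\top$.
> 3. Return $\hat\theta=\tilde\theta+\hat\Gamma^{-1}\hat\psi$, or $\tilde\theta$ if $\hat\Gamma$ is singular.
>
> The pilot $\tilde\theta$ and the stored averages are clipped to $[-n,n]$ and rounded to multiples of $1/n$.

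*Figure 1: A one-step estimator that carries $O(d^2\log n)$ bits.*

**Theorem 3.1** (Informal version of Theorems 4.3 and 4.4). *With suitable coefficients, Figure 1 attains the best worst-case efficiency of any $(K,R)$-algorithm, up to $o(1)$ as $R\to\infty$. For $M\ge2$ and every $R$, it reaches any target efficiency in $[1/2,1)$ with the fewest possible negatives, up to a universal factor.*

### 3.1 A Sketch of the Argument

Consider an input whose plausible labels have total noise probability $a\in[1/M,1]$. A pass contains $J\sim\mathrm{Bin}(K,a)$ plausible negatives. Suppose that a method recovers the multiple $1-c_J$ of $\dot\ell$ from that pass. When $J=0$ it has nothing to compare with, which forces $c_0=1$. After averaging over $R$ passes, its relative mean square error is

$$\Phi(c,a)=G_c(a)^2+\frac1R\operatorname{Var}(c_J),\qquad G_c(a)=\mathbb E\,c_J=\sum_{j=0}^Kc_j\binom Kj a^j(1-a)^{K-j}.\tag{1}$$

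The number $a$ plays the role of $Z(x;\theta)$. If it were known and the same for all inputs, we could arrange $G_c(a)=0$. Since it varies, $G_c$ must be small on all of $[1/M,1]$ while $G_c(0)=1$.

A Chebyshev polynomial of degree $D$ reduces $G_c^2$ to $\cosh^{-2}(D\tau_M)$. For $D\ll K$, the price is a variance of roughly $e^{D^2/K}$. So $R$ passes pay for degree $\sqrt{K\log R}$.

The proofs show that (1) governs all models and all $(K,R)$-algorithms, and then solve the polynomial problem.

### 3.2 Relation to Previous Work

Ma and Collins (2018) is the closest work. Gutmann and Hyvärinen (2012) and Riou-Durand and Chopin (2018) study NCE with a single normalizer. Glaser et al. (2025) analyze the variance of contrastive divergence, again with a single normalizer. Olmin et al. (2024) interpret ranking NCE as contrastive divergence.

Mnih and Teh (2012) discuss a normalizing parameter for each input. Yuan et al. (2022) bound the optimization error caused by small batches, and reduce it by storing a running normalizer for each example. That uses memory at least linear in $n$ and lies outside our class. We know of no earlier characterization of the efficiency attainable with $K$ negatives and $R$ passes.

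The race in Figure 1 is that of priority sampling (Duffield et al., 2007). Shin et al. (2026) study its winner as an approximate sampler. They find the law of the winner given its finishing time, and show that its total variation error $(1-1/M)^K$ is minimax among rules that return a candidate. We use the same conditional law for every finisher, together with the orthogonal decomposition that diagonalizes the independence sampler (Liu, 1996).

The principle that zero-rate communication preserves only marginal information goes back to Amari (1989). Our Lemma A.2 adapts the common-randomness and strong data-processing arguments of Hadar et al. (2019).

Square-root savings from Chebyshev polynomials are familiar from Nisan and Szegedy (1994), and logarithmic gains in sample size from Wu and Yang (2019). Polyanskiy et al. (2017) use complex analysis for a related trade-off between bias and variance.

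## 4 Theory

All proofs are in the appendix. For $c_0=1$, define

$$\delta(c)=\max_{1/M\le a\le1}\Phi(c,a),\qquad \delta^*=\inf_c\delta(c),\qquad \bar\delta(c)=\delta(c)+\frac1R\sum_{j=1}^K(c_{j-1}-c_j)^2.$$

### 4.1 The Estimator

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, if $\bar\delta(c)<1$, the estimator of Figure 1 is asymptotically normal and has efficiency at least $1-\bar\delta(c)$.*

For a simple choice, take $c_j=\max(0,1-j/h)$ with $h=\lceil K/(2M)\rceil$. The squared increments sum to $1/h$. Chernoff's bound gives $\Phi(c,a)\le\mathbb P(J<K/(2M))\le e^{-K/(8M)}$. Therefore

$$1-e^*(K,R,M)\le e^{-K/(8M)}+\frac{2M}{KR}.\tag{2}$$

### 4.2 Arbitrary Algorithms

**Theorem 4.2.** *Let $e>1-\max\{\delta^*,\,M/(KR+M)\}$. There is a one-parameter log-linear model satisfying Assumptions 2.1 and 2.2 on which no $(K,R)$-algorithm has efficiency at least $e$. This includes algorithms designed for that model.*

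### 4.3 The Hard Example

The following model yields the term $\delta^*$. Fix a finitely supported distribution $\mu$ on $[1/M,1]$, with mean $\bar a$, and a small $\rho>0$. There is an input $x_a$ for each atom $a$ of $\mu$, and a decoy input $x_*$. Their probabilities are $p_X(x_a)=a\mu(a)/(2\bar a)$ and $p_X(x_*)=1/2$.

At each input, every label has one of three types.

| Type | $\bar s(x,y;\theta)$ | Noise mass at $x_a$ | Noise mass at $x_*$ |
|---|---|---|---|
| marked | $\theta$ | $\rho$ | $1/M$ |
| plain | $0$ | $(1-\rho)a$ | $\rho^2$ |
| faint | $\log\rho^2$ | $(1-\rho)(1-a)$ | $1-1/M-\rho^2$ |

To realize these masses with one noise distribution, let a label be a list of types, one for each input. Let $p_N$ be the corresponding product distribution, and discard labels of probability zero.

Every input has $Z(x;0)>1/M$. Hence both assumptions hold when $\Theta$ is a small interval around $0$.

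Almost all the Fisher information comes from the rare marked true labels at the inputs $x_a$. To distinguish these from the common marked labels at the decoy, an algorithm must see a plain negative.

### 4.4 Statistical Efficiency

For $u\in[0,1]$, let $H(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$. Define

$$D=D(K,R)=\max\{u\in[0,K]:\ K\,H(u/K)\le\log R\}.$$

The power series of $H$ gives $u^2\le H(u)\le2u^2$, and $H(u)\sim u^2$ as $u\to0$. Thus $D\sim\sqrt{K\log R}$ when $\log R=o(K)$. Since $H(1)=\log 4$, we have $D=K$ when $R\ge4^K$.

**Theorem 4.3 (The efficiency curve).** *With $\tau_M=2\operatorname{artanh}(M^{-1/2})$,*

$$\lim_{R\to\infty}\ \sup_{K\ge1,\ M>1}\ \Big|\,e^*(K,R,M)-\tanh^2\big(D(K,R)\,\tau_M\big)\Big|=0.$$

**Theorem 4.4 (The number of negatives).** *Let $M\ge2$, $R\ge1$, $0<\epsilon\le1/2$ and $L=\log(1/\epsilon)$. The least $K$ with $e^*(K,R,M)\ge1-\epsilon$ lies between two universal positive multiples of*

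$$\frac{M}{R\epsilon}+\frac{ML^2}{L+\log R}+\sqrt M\,L.\tag{3}$$

**Remark 4.1 (Self-normalized models).** Let $u=(\nabla s,-1)$ and $w=p/p_N$. For a self-normalized model, Ma and Collins (2018, Lemmas B.13–B.14) give the asymptotic covariance of binary NCE with $KR$ negatives. It is at most the inverse of $\mathbb E[\frac{KR}{KR+w}uu^\top]$. Since $w\le M$, its $\theta$-block is at most

$$\Big(1+\frac M{KR}\Big)\operatorname{Var}(\nabla s)^{-1}\preceq\Big(1+\frac M{KR}\Big)\mathcal I_\theta^{-1}.$$

The gradient and Hessian at a first-pass pilot can be accumulated pass by pass, and one Newton step has the same limit law. So $\lceil M/(R\epsilon)\rceil$ negatives suffice. The last two terms of (3) are the cost of dropping self-normalization.

## 5 A Numerical Illustration

Theorem 4.2 gives explicit bounds at finite $R$. If $2K\tau_M^2\le L$, then worst-case efficiency $1-\epsilon$ requires

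$$\log R\ge\frac{L^2}{4K\tau_M^2}.\tag{4}$$

The table evaluates (4) and Remark 4.1 for $M=10^4$ and $99\%$ efficiency, at the values of $K$ used in the experiments of Ma and Collins. The entries are worst-case bounds, not measurements.

| $K$ | Passes sufficient with self-normalization | Passes necessary without it |
|---|---|---|
| 200 | 4950 | more than $10^{28}$ |
| 400 | 2475 | more than $10^{14}$ |
| 800 | 1238 | more than $10^{7}$ |
| 1600 | 619 | more than $3900$ |

## 6 Conclusions

For algorithms that see only sampled scores and keep sublinear state, the worst-case efficiency of negative sampling is governed by one polynomial approximation problem. At constant efficiency, extra passes reduce the number of negatives by only a logarithmic factor, and never below order $\sqrt M$.

These statements concern independent negatives from a fixed noise distribution, with $n\to\infty$ first. For fixed $R$ we determine the number of negatives only up to constants. We make no claim about the finite-sample behavior of the estimator.

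## A Proofs

### A.1 Proofs for the Estimator

Let $\Psi_\theta$ be the average of $\psi_\theta$ over the $R$ passes for one example.

**Lemma A.1.** *When the data follow $\theta$,*
$$\mathbb E[\Psi_\theta\mid x]=0,\qquad \mathbb E(\dot\ell-\Psi_\theta)(\dot\ell-\Psi_\theta)^\top\preceq\bar\delta(c)\,\mathcal I_\theta.$$

*Proof:* Fix $x$ and $v\in\mathbb R^d$. Write $p=p(\cdot|x;\theta)$, $w=p/p_N$, $f(y)=v^\top\dot\ell(x,y)$ and $\Delta_j=c_{j-1}-c_j$. Norms are in $L^2(p)$.

Only differences of gradients enter $\psi_\theta$, so we may replace $v^\top\nabla s$ by $f$. Rescaling all times changes nothing, so we take $t_0=1/w(y_0)$ and $t_k=U_k/w(y_k)$. By Jensen's inequality, it suffices to prove the bound with $\mathbb E_U$ omitted and independent uniforms in each pass. Call the resulting scalar for one pass $\psi^\circ$.

Let $Y_t=\{y:1/w(y)>t\}$. The pair $(y_k,t_k)$ has density $p(y)\mathbf 1\{y\in Y_t\}$. Consequently, given the times of the negatives, the labels $y_{(j)}$ are independent with laws $p(\cdot\mid Y_{t_{(j)}})$. The function

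$$a(t)=\mathbb P(t_k<t)=\sum_yp_N(y)\min\{1,tw(y)\}$$

is nondecreasing, and $a(1/M)=1/M$ because $w\le M$.

Let $\bar f_t$ be the mean of $f$ under $p(\cdot\mid Y_t)$, and put $\Pi_tf=\mathbf 1_{Y_t}(f-\bar f_t)$, or zero if $Y_t$ is empty. This is the orthogonal projection onto the mean-zero functions supported in $Y_t$. These subspaces decrease with $t$.

The event $t_{(j)}<t_0$ is the event $y_0\in Y_{t_{(j)}}$. Hence

$$\psi^\circ=\sum_j\Delta_j(\Pi_{t_{(j)}}f)(y_0)-\xi,\qquad \xi=\sum_j\Delta_j\mathbf 1\{y_0\in Y_{t_{(j)}}\}\big(f(y_{(j)})-\bar f_{t_{(j)}}\big).$$

Given $y_0$ and the times, the summands of $\xi$ are independent and centered. Since $y_0$ is independent of the negatives and their times,

$$\mathbb E\xi^2=\sum_j\Delta_j^2\,\mathbb E\|\Pi_{t_{(j)}}f\|^2\le\|f\|^2\sum_j\Delta_j^2.$$

Let $u_1<\dots<u_l$ be the distinct values of $1/w$, and let $u_0=0$. The functions $f_i=(\Pi_{u_{i-1}}-\Pi_{u_i})f$ are centered and orthogonal. They sum to $f$, and $\Pi_tf=\sum_{i:\,u_i>t}f_i$.

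Let $J_{ir}$ count the negatives of pass $r$ that finish before $u_i$. Then $J_{ir}\sim\mathrm{Bin}(K,a(u_i))$, and $a(u_i)\ge1/M$ because $u_i\ge1/M$. Since $\sum_{j\le J}\Delta_j=1-c_J$,

$$f(y_0)-\frac1R\sum_r\psi^\circ_r=\sum_i\Big(\frac1R\sum_rc_{J_{ir}}\Big)f_i(y_0)+\frac1R\sum_r\xi_r.$$

The counts are independent of $y_0$, so the right side has mean zero. Given $y_0$ and all the times, the $\xi_r$ are independent and centered. The second moment is therefore

$$\sum_i\Phi(c,a(u_i))\|f_i\|^2+\frac1R\mathbb E\xi^2\le\bar\delta(c)\|f\|^2.$$

Averaging over $x$ finishes the proof. $\square$

**Proof of Theorem 4.1.** Put $\Gamma=\mathbb E[\Psi_\theta\dot\ell^\top]$ and $V=\mathbb E[\Psi_\theta\Psi_\theta^\top]$. Lemma A.1 says that

$$\Gamma+\Gamma^\top-V\succeq(1-\bar\delta(c))\,\mathcal I_\theta\succ0.$$

Thus $\Gamma$ is nonsingular. So is $V$, because $Vv=0$ would imply $v^\top\Gamma=0$. Expanding $(\Gamma-V)^\top V^{-1}(\Gamma-V)\succeq0$ gives $\Gamma^\top V^{-1}\Gamma\succeq\Gamma+\Gamma^\top-V$. Hence

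$$\Gamma^{-1}V\Gamma^{-\top}\preceq\mathcal I_\theta^{-1}/(1-\bar\delta(c)).\tag{5}$$

The ranking estimate is consistent, and is $\sqrt n$-consistent whenever its expected Hessian is nonsingular (Ma and Collins, 2018, Theorem 4.2 and the proof of Lemma B.5). That Hessian is minus the expected covariance of $\nabla s$ under the softmax on the $K+1$ sampled labels. A null vector $v$ would make $v^\top\nabla s(x,y;\theta)$ independent of $y$, contrary to Assumption 2.1. By contiguity, $\tilde\theta-\theta=O_P(n^{-1/2})$ under $\theta_n$ as well. Clipping and rounding contribute only $O_P(1/n)$.

An example together with its $KR$ negatives takes values in a finite set. Let $P_\theta$ be its law and $\hat P$ the empirical law. Ties in the race have probability zero, so $\Psi_\theta$ is continuous in $\theta$ by dominated convergence. Lemma A.1 gives $P_\vartheta\Psi_\vartheta=0$ for all $\vartheta$ near $\theta$. Under $\theta_n$, it follows that

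$$\begin{aligned}\hat P\Psi_{\tilde\theta}&=(\hat P-P_{\theta_n})\Psi_{\tilde\theta}+(P_{\theta_n}-P_{\tilde\theta})\Psi_{\tilde\theta}\\&=(\hat P-P_{\theta_n})\Psi_\theta+\Gamma(\theta_n-\tilde\theta)+o_P(n^{-1/2}).\end{aligned}$$

Also $\hat\Gamma\to\mathbb E[\Psi_\theta\nabla s^\top]$ in probability, and this limit equals $\Gamma$ because $\mathbb E[\Psi_\theta|x]=0$. So $\sqrt n(\hat\theta-\theta_n)$ converges in law to $\mathcal N(0,\Gamma^{-1}V\Gamma^{-\top})$. Now apply (5). $\square$

### A.2 Proofs for Arbitrary Algorithms

In this subsection, the data visible for one example are $T=(T_0,T_1,\dots,T_R)\in\mathcal T_0\times\mathcal T^R$, where both sets are finite. Pass $r$ shows $(T_0,T_r)$ for every example. In Section 4.3, $T_0$ is the type of the true label, and $T_r$ lists the types of the negatives in pass $r$.

**Lemma A.2.** *Let $P_0$ have full support on $\mathcal T_0\times\mathcal T^R$. Let $P,P'$ be distributions that depend on $n$ and lie within $O(n^{-1/2})$ of $P_0$. Suppose that they give the same law to $(T_0,T_r)$ for every $r$. Then the output laws of any $(K,R)$-algorithm under $P^{\otimes n}$ and $P'^{\otimes n}$ are at total variation distance $O(\sqrt{S_n/n})$.*

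*Proof:* Let $\nu$ be uniform on $\mathcal T$. Let $\Lambda_r$ be the marginal of the signed measure $P'-P$ on $(T_0,\dots,T_r)$, and define

$$P^{(r)}=P+\Lambda_r\otimes\nu^{R-r}.$$

For large $n$ these are probability distributions, with $P^{(1)}=P$ and $P^{(R)}=P'$. It suffices to compare $P^{(r-1)}$ with $P^{(r)}$ for each $r\ge2$.

Their difference is $F\otimes\nu^{R-r}$, where $F=\Lambda_r-\Lambda_{r-1}\otimes\nu$. Summing $F$ over $T_r$ gives zero. Summing it over $(T_1,\dots,T_{r-1})$ also gives zero, by the hypothesis on marginals.

Let $\mathsf U$ be uniform on the whole space, and fix $\beta>0$ with $P_0\ge2\beta\mathsf U$. For large $n$, there are probability distributions $W$ and $Q$ such that

$$P^{(r-1)}=\beta\mathsf U+(1-\beta)W,\qquad P^{(r)}=\beta Q+(1-\beta)W,\qquad Q=\mathsf U+\beta^{-1}F\otimes\nu^{R-r}.$$

Generate each example by first choosing its mixture component. Condition on these choices, on the seed, on all examples drawn from $W$, and on $T_0,T_{r+1},\dots,T_R$ for the remaining examples. The conditioned variables have the same law in the two cases.

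What is left are independent pairs $A_i=(T_1,\dots,T_{r-1})$ and $B_i=T_r$, with uniform marginals. Relative to the uniform law, the density of pair $i$ is $1$ under $\mathsf U$ and $1+\eta_i(a,b)$ under $Q$, where $|\eta_i|\le\eta=O(n^{-1/2})$.

The state $\sigma$ after pass $r-1$ is a function of $A=(A_i)$. The output is a function of $(\sigma,B)$. The law of $(\sigma,B)$ under $\mathsf U$ is the product of its marginals under $Q$. So the Kullback–Leibler divergence between the output laws is at most the mutual information $I(\sigma;B)$ under $Q$.

Put $V_i=(\sigma,A_{<i})$. The density of $B_i$ given $V_i=v$ is

$$1+\sum_a\big(\mathbb P(A_i=a\mid v)-\mathbb P(A_i=a)\big)\eta_i(a,b).$$

Bounding divergence by $\chi^2$ and then applying Pinsker's inequality gives $I(V_i;B_i)\le2\eta^2I(V_i;A_i)$. Moreover, $B_{<i}$ can be generated from $A_{<i}$ with independent randomness. Therefore

$$I(\sigma;B)=\sum_iI(\sigma,B_{<i};B_i)\le\sum_iI(V_i;B_i)\le2\eta^2\sum_iI(V_i;A_i)=2\eta^2I(\sigma;A).$$

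This is at most $2\eta^2S_n\log2$. Apply Pinsker's inequality once more, and average over the conditioning. $\square$

We use the local asymptotic minimax theorem in the following form (van der Vaart, 1998, Theorem 8.11). For a smooth one-parameter family with full support on a finite set and Fisher information $\mathcal I>0$ at $0$, every sequence of possibly randomized estimators satisfies

$$\sup_{C<\infty}\ \sup_{h\in\mathbb R}\ \limsup_n\ \mathbb E_{h/\sqrt n}\min\{C,\,(\sqrt n\hat\theta-h)^2\}\ge1/\mathcal I.\tag{6}$$

**Lemma A.3.** *In the model of Section 4.3 at $\theta=0$, let $g$ be the best mean square approximation to $\dot\ell$ of the form $\sum_rg_r(T_0,T_r)$. If a $(K,R)$-algorithm has efficiency at least $e$, then*
$$e\le1-\mathbb E(\dot\ell-g)^2/\mathcal I_0.$$

*Proof:* Let $P_\theta$ be the law of $T$. The decoy gives $P_0$ full support. Let $\Pi$ be the orthogonal projection in $L^2(P_0)$ onto functions of the stated form, and set

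$$\tilde P_\theta=P_0\cdot\Pi(P_\theta/P_0).$$

Every function of that form has the same integral under $\tilde P_\theta$ and $P_\theta$. Thus, for small $\theta$, $\tilde P_\theta$ is a probability distribution with the same $(T_0,T_r)$-marginals as $P_\theta$.

The derivative of $\log\tilde P_\theta$ at $0$ is $\Pi\,\mathbb E[\dot\ell\mid T]=g$. Its Fisher information is therefore $\mathbb Eg^2=\mathcal I_0-\mathbb E(\dot\ell-g)^2$. This is positive, since $\dot\ell$ is correlated with the indicator that $T_0$ is marked.

By Lemma A.2, the expectation in (6) changes by $o(1)$ when $P_{h/\sqrt n}$ is replaced by $\tilde P_{h/\sqrt n}$. Applying (6) to the family $\tilde P_\theta$ gives $1/(e\mathcal I_0)\ge1/\mathbb Eg^2$. $\square$

**Proof of Theorem 4.2.** *The term $\delta^*$.* Suppose that $e>1-\delta^*$. The integral $\int\Phi(c,a)\,d\mu(a)$ is convex and continuous in $c$. It is linear and weakly continuous in $\mu$, which ranges over the compact convex set of distributions on $[1/M,1]$. The minimax theorem of Sion (1958) lets us exchange $\inf_c$ and $\sup_\mu$, so some $\mu$ satisfies

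$$\inf_c\int\Phi(c,a)\,d\mu(a)>1-e.\tag{7}$$

The integral depends only on the first $2K$ moments of $\mu$. By Carathéodory's theorem, we may take $\mu$ to be finitely supported.

Use this $\mu$ in Section 4.3, and let $\rho\to0$. At $\theta=0$ we have $\dot\ell=\mathbf 1\{y_0\text{ marked}\}-\pi_x$, where $\pi_x$ is the probability that the true label at $x$ is marked. From the table,

$$\pi_{x_a}=\frac\rho a+O(\rho^2),\qquad\pi_{x_*}=1-O(\rho^2),\qquad\mathcal I_0=\frac{\rho}{2\bar a}+O(\rho^2).$$

The projection $g$ is unique, so it is invariant under permuting the passes and permuting the negatives within a pass. Averaging over these permutations gives $g=\frac1R\sum_rb(T_0,T_r)$, with $b$ symmetric in the negatives. Let $b_j$ be the value of $b$ for a marked true label with $j$ plain and $K-j$ faint negatives.

Consider the event that the input is $x_*$, the true label is marked, and all $KR$ negatives are faint. Its probability tends to $\frac12(1-1/M)^{KR}>0$. On this event, $g=b_0$ and $\dot\ell=O(\rho^2)$. Since $\mathbb E(\dot\ell-g)^2\le\mathcal I_0=O(\rho)$, we conclude that $b_0=O(\sqrt\rho)$.

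Next let $E_a$ be the event that the input is $x_a$, the true label is marked, and no negative is marked. These events are disjoint, and $\mathbb P(E_a)/\mathcal I_0\to\mu(a)$. Given $E_a$, the numbers $J_r$ of plain negatives are independent $\mathrm{Bin}(K,a)$ variables.

Put $c_j=1+b_0-b_j$, so that $c_0=1$. On $E_a$,

$$\dot\ell-g=\frac1R\sum_rc_{J_r}-(\pi_{x_a}+b_0).$$

The last bracket tends to zero. The triangle inequality in $L^2$ now gives

$$\Big(\frac{\mathbb E(\dot\ell-g)^2}{\mathcal I_0}\Big)^{1/2}\ge(1-o(1))\Big(\int\Phi(c,a)\,d\mu(a)\Big)^{1/2}-o(1).$$

By (7) and Lemma A.3, efficiency $e$ is impossible for small $\rho$.

*The term $M/(KR+M)$.* This is a beta-binomial calculation that does not use the memory limit. Keep the three label types. Let the input be a number $\pi\in(0,1)$ with a finitely supported law. Give the marked, plain and faint types noise masses $\pi/M$, $(1-\pi)/M$ and $1-1/M$. Again $Z(x;0)>1/M$, so both assumptions hold near $0$.

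The Fisher information in $T$ is $\mathcal I_0-\mathbb E\operatorname{Var}(\dot\ell\mid T)$. By (6), efficiency $e$ requires

$$1-e\ge\mathbb E\operatorname{Var}(\dot\ell\mid T)/\mathcal I_0.$$

As $\rho\to0$, the data reduce to $J+1$ tosses of a coin with bias $\pi$, where $J\sim\mathrm{Bin}(KR,1/M)$ is independent of $\pi$. All sums are finite and $\dot\ell$ is bounded, so the right side tends to $\mathbb E\operatorname{Var}(\pi\mid\text{tosses})/\mathbb E[\pi(1-\pi)]$.

This ratio depends only on the first $KR+2$ moments of $\pi$. By Gaussian quadrature, we can match them to those of $\mathrm{Beta}(\alpha,\alpha)$. For that prior, the posterior variance is $\mathbb E[\pi(1-\pi)\mid\text{tosses}]/(2\alpha+J+1)$. The ratio is thus

$$\mathbb E\frac1{2\alpha+J+1}\ge\frac1{2\alpha+1+KR/M}.$$

If $e>1-M/(KR+M)$, this exceeds $1-e$ for small $\alpha$. Taking $\rho$ small finishes the proof. $\square$

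### A.3 Proofs for the Efficiency Formulas

For $\tau>0$, put

$$D_\tau=\frac{\log R+2K\log\cosh\tau}{2\tau}.$$

The supremum of $2u\tau-2\log\cosh\tau$ over $\tau>0$ is $H(u)$ for $0\le u\le1$, and is infinite for $u>1$. Hence $D=\inf_{\tau>0}D_\tau$.

**Lemma A.4.** *Let $c_0=1$ and $\kappa=1/M$. Define the entire function*
$$\varphi(z)=\delta(c)^{-1/2}\,G_c\big(\kappa+(1-\kappa)\sin^2(z/2)\big).$$
*It is real on the real line, and $\varphi(i\tau_M)=\delta(c)^{-1/2}$. For every $\tau>0$,*
$$|\varphi(z)|\le e^{D_\tau|\operatorname{Im}z|}\quad\text{whenever }|\operatorname{Im}z|\le\tau.$$
*In particular, $\delta^*\ge e^{-2\tau_MD_\tau}$ for all $\tau\ge\tau_M$.*

*Proof:* The polynomial $G_c$ is nonzero, so $\delta(c)>0$. Because $\tanh^2(\tau_M/2)=\kappa$, the argument of $G_c$ vanishes at $z=i\tau_M$, and $G_c(0)=1$. For real $z$ the argument lies in $[\kappa,1]$, so $|\varphi(z)|\le1$.

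Now let $|\operatorname{Im}z|=\tau$. Put $\zeta=\sin^2(z/2)$ and $\omega=\kappa+(1-\kappa)\zeta$. Then $|\zeta|+|1-\zeta|=\cosh\tau$. Set $\alpha=|\zeta|/\cosh\tau\in(0,1)$ and $a=\kappa+(1-\kappa)\alpha$.

Cauchy–Schwarz gives $|\omega|^2/a\le\kappa+(1-\kappa)|\zeta|^2/\alpha$. Therefore

$$\frac{|\omega|^2}{a}+\frac{|1-\omega|^2}{1-a}\le\kappa+(1-\kappa)\Big(\frac{|\zeta|^2}{\alpha}+\frac{|1-\zeta|^2}{1-\alpha}\Big)\le\cosh^2\tau.$$

For $J\sim\mathrm{Bin}(K,a)$ we have $\mathbb Ec_J^2\le R\,\Phi(c,a)\le R\,\delta(c)$. Applying Cauchy–Schwarz to the sum in (1) yields

$$|G_c(\omega)|^2\le\mathbb Ec_J^2\,\Big(\frac{|\omega|^2}{a}+\frac{|1-\omega|^2}{1-a}\Big)^K\le R\,\delta(c)\cosh^{2K}\tau.$$

So $|\varphi(z)|\le e^{\tau D_\tau}$ on the lines $|\operatorname{Im}z|=\tau$. Being periodic, $\varphi$ is bounded on horizontal strips. Hadamard's three-lines theorem gives the bound in between. $\square$

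**Lemma A.5.** *For integers $m\ge1$ and $N\ge0$ with $m+N\le K$, there are coefficients with $c_0=1$ and*
$$\bar\delta(c)\le\frac1{\cosh^2(m\tau_M)}+\frac{10(K+1)}{R\,(N+1)^2}\,e^{KH((m+N)/K)}.$$

*Proof:* Let $\mathrm{Ch}_m$ and $\mathrm{Leg}_k$ be the Chebyshev and Legendre polynomials, normalized to equal $1$ at $1$. Define

$$G(a)=\frac{\mathrm{Ch}_m\big(\frac{M+1-2Ma}{M-1}\big)}{\cosh(m\tau_M)}\cdot\frac{\sum_{k=0}^N(2k+1)\,\mathrm{Leg}_k(1-2a)}{(N+1)^2}.$$

Since $\cosh\tau_M=(M+1)/(M-1)$, both factors equal $1$ at $a=0$. Both are bounded by $1$ in absolute value on $[0,1]$. The first is bounded by $1/\cosh(m\tau_M)$ on $[1/M,1]$, and the second has squared $L^2[0,1]$ norm $(N+1)^{-2}$.

The map $\mathcal B:c\mapsto G_c$ is a bijection from $\mathbb R^{K+1}$ onto the polynomials of degree at most $K$, viewed in $L^2[0,1]$. Choose $c=\mathcal B^{-1}G$. Then $c_0=G(0)=1$.

To bound $\|c\|$, we use the Bernstein–Durrmeyer operator $(K+1)\mathcal B\mathcal B^*$, whose spectrum was found by Derriennic (1981). A beta integral shows that it maps $a^k$ to

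$$\frac{\mathbb E[(J+1)\cdots(J+k)]}{(K+2)\cdots(K+k+1)},\qquad J\sim\mathrm{Bin}(K,a).$$

This polynomial has degree $k$ and leading coefficient

$$\lambda_k=\frac{K!\,(K+1)!}{(K-k)!\,(K+k+1)!}.$$

The operator is self-adjoint and preserves degree. Its eigenfunctions are therefore the shifted Legendre polynomials, with the decreasing eigenvalues $\lambda_k$. It follows that

$$\|c\|^2=\langle G,(\mathcal B\mathcal B^*)^{-1}G\rangle\le\frac{K+1}{\lambda_{m+N}(N+1)^2}.$$

The sequence $\log k!-k\log k$ is concave, since its increments $-k\log(1+1/k)$ decrease. Thus $(K-k)!\,(K+k)!/K!^2\le e^{KH(k/K)}$, and so $1/\lambda_k\le2e^{KH(k/K)}$.

Finally, $\operatorname{Var}(c_J)\le\|c\|^2$ and $\sum_j(c_{j-1}-c_j)^2\le4\|c\|^2$. Substituting these bounds into $\bar\delta(c)$ proves the lemma. $\square$

**Proof of Theorem 4.3.** Take any sequence of triples $(K,R,M)$ with $R\to\infty$. We show that $1-e^*-\cosh^{-2}(D\tau_M)\to0$, passing to subsequences as needed.

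*Upper bound on $1-e^*$.* We may assume that $K$ is constant or tends to infinity. If $K$ is constant, then eventually $D=K$. Apply Theorem 4.1 and Lemma A.5 with $m=K$ and $N=0$.

If $K\to\infty$, then $D^2/K\ge\min\{K,\frac12\log R\}\to\infty$. Fix $\eta\in(0,1/2)$, and take $m=\lfloor(1-\eta)D\rfloor$ and $N=\lfloor\eta D\rfloor$. Since $m+N\le D$, the exponential in Lemma A.5 is at most $R$. Eventually,

$$1-e^*\le\cosh^{-2}\big((1-2\eta)D\tau_M\big)+\frac{10(K+1)}{\eta^2D^2}.$$

The last term tends to zero. The function $y\frac{d}{dy}\cosh^{-2}y$ is bounded, so $\cosh^{-2}((1-2\eta)y)\to\cosh^{-2}y$ uniformly in $y\ge0$ as $\eta\to0$. This gives the upper bound.

*Lower bound on $1-e^*$.* We use the Duffin–Schaeffer inequality (Boas, 1954, §6.2). It states that an entire function of exponential type at most $1$, real and bounded in modulus by $1$ on the real line, has modulus at most $\cosh y$ at $x+iy$.

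Suppose that the lower bound fails. By Theorem 4.2, along a subsequence there are coefficients $c$ with

$$\delta(c)\le\cosh^{-2}(D\tau_M)-\eta$$

for a fixed $\eta>0$. Then $D\tau_M$ is bounded, and we may assume that it converges to some $y\ge0$.

Choose $\tau$ along the sequence so that $D_\tau/D\to1$. By Lemma A.4, the functions $z\mapsto\varphi(z/D_\tau)$ are bounded by $e^{|\operatorname{Im}z|}$ on the strips $|\operatorname{Im}z|\le\tau D_\tau$. These strips exhaust the plane, because $\tau D_\tau\ge\frac12\log R$.

By Montel's theorem, a subsequence converges locally uniformly to an entire function $\varphi_\infty$. It is real on the real line and satisfies $|\varphi_\infty(z)|\le e^{|\operatorname{Im}z|}$. Evaluating at the points $i\tau_MD_\tau\to iy$ gives

$$\delta(c)^{-1/2}\to\varphi_\infty(iy)\le\cosh y.$$

This contradicts the choice of $c$. $\square$

**Proof of Theorem 4.4 and of (4).** For $M\ge2$ we have $2/\sqrt M\le\tau_M\le2.5/\sqrt M$.

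*Necessity.* Suppose that $e^*\ge1-\epsilon$. Theorem 4.2 gives $M/(KR+M)\le\epsilon$, so $K\ge M/(2R\epsilon)$. It also gives $\delta^*\le\epsilon$. By Lemma A.4 and the bound $2\log\cosh\tau\le\tau^2$,

$$L\le2\tau_MD_\tau\le\tau_M\Big(\frac{\log R}{\tau}+K\tau\Big)\qquad\text{for all }\tau\ge\tau_M.$$

We use three choices of $\tau$.

- Letting $\tau\to\infty$ in the first inequality gives $L\le2K\tau_M$, so $K\ge\sqrt M\,L/5$.
- Taking $\tau=\tau_M(1+2\log R/L)$ makes $\tau_M\log R/\tau\le L/2$. Then $L/2\le K\tau_M\tau$, so $K\ge ML^2/(25(L+\log R))$.
- Taking $\tau=L/(2K\tau_M)$, which is allowed when $2K\tau_M^2\le L$, gives (4).

Thus $K$ is at least a constant multiple of each term of (3).

*Sufficiency when $\log R\le20L$.* Take $K=\lceil16ML+4M/(R\epsilon)\rceil$. This is at most a constant multiple of (3), whose middle term is at least $ML/21$. By (2), $1-e^*\le\epsilon^2+\epsilon/2\le\epsilon$.

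*Sufficiency when $\log R>20L$.* Take

$$m=N=\lceil\sqrt M\,L\rceil,\qquad K=\max\{2N,\ \lceil16N^2/\log R\rceil\}.$$

Again $K$ is at most a constant multiple of (3). The first term in Lemma A.5 is at most $\cosh^{-2}(2L)\le4\epsilon^4\le\epsilon/2$.

For the second term, $KH(2N/K)\le8N^2/K\le\frac12\log R$. Also $\log R>13$, so $K\le2N^2$ and $(K+1)/(N+1)^2\le2$. The second term is therefore at most $20R^{-1/2}\le20\epsilon^{10}\le\epsilon/2$. Theorem 4.1 gives $e^*\ge1-\epsilon$. $\square$
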